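# Separate and Incremental Compilation of Bounded-Treewidth Bayesian Networks without Loss of Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Parts of a Bayesian network that meet in a complete separator can be triangulated independently at no loss. We prove that this is possible across arbitrary separators of bounded size, if a bound $k$ on the clique size is fixed and a junction tree is represented by its *skeleton*. The skeleton consists of the tree and the assignment of factors to nodes, from which the cliques follow. Each fragment is compiled into a bounded number of trees, in linear time and without knowledge of the rest. Whenever the whole network has a junction tree with cliques of size at most $k$, one is obtained by linking these trees unchanged.

As a consequence, for an $n$-vertex graph whose treewidth stays below $k$ under edge insertions and deletions, a skeleton with cliques of size at most $k$ can be maintained with amortized $O(\log n)$ time and edits per update. Earlier dynamic structures for general $k$ store their cliques explicitly and exceed the bound by a factor of six or more. We also show that $\Omega(\log n)$ edits are necessary for every $k\ge3$. The constants depend on $k$ and on the separator size, and they are very large.

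## Introduction

Decomposition by complete separators (Tarjan 1985; Leimer 1993) splits the triangulation of a graph into independent subproblems. (Olesen & Madsen 2001) brought this decomposition to Bayesian networks and proposed it as a basis for divide and conquer triangulation and for incremental compilation. The second proposal was carried out by (Flores, Gámez, & Olesen 2003). Its aim, stated earlier by (Draper 1995), is that a small change to the network should cause a small change to a good junction tree.

The obstacle is that complete separators are scarce. Olesen and Madsen observed that one prime subgraph can hold half of the variables. An incomplete separator can be completed artificially, but this may enlarge the cliques. General dynamic algorithms also enlarge them, by a factor of six (Korhonen et al. 2023) or nine (Korhonen 2025). Such a factor appears in the exponent of the cost of inference.

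We show that no such loss is needed for the skeleton of a junction tree. For fixed $k$ we prove three results.

- Fragments with interfaces of bounded size can be compiled separately and then linked, in time proportional to the number of fragments. The cliques have size at most $k$ whenever this is possible at all (Theorem 6).
- Under edge updates that keep the treewidth below $k$, a skeleton with cliques of size at most $k$ can be maintained in amortized logarithmic time. Keeping one forest for each bound up to $k$ gives an optimal skeleton at all times (Theorem 8).
- For $k\ge 3$ the logarithmic number of edits is best possible. A single skeleton that must follow a changing optimum may need a linear number (Theorem 9).

The proof rests on a generalized series reduction. Every large fragment contains a chain of similar segments, and we show that one fixed way of traversing this chain is good enough in every surrounding network.

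## Definitions and Notation

### Junction Trees and Skeletons

A *factor* has a finite set of variables as its *scope*. The factors of a Bayesian network are its conditional probability tables. The factors of an undirected graph are its edges; isolated vertices are ignored.

A *junction tree* of a set $\mathcal F$ of factors is a tree with a set $B(t)$ of variables, called a *bag*, at each node $t$. The nodes containing any one variable must form a subtree, and each factor is assigned to a node whose bag contains its scope. The *separator* of an edge $st$ is $B(s)\cap B(t)$. We write $\kappa(\mathcal F)$ for the least possible size of a largest bag. For a Bayesian network this is the treewidth of the moral graph plus one.

A *skeleton* is a tree with an assignment of the factors to its nodes. Let $T_v$ be the smallest subtree containing the nodes of all factors that involve $v$. Placing each $v$ in the nodes of $T_v$ gives a junction tree, and every junction tree with this skeleton has bags containing these. If these bags have size at most $k$, we speak of a *$k$-skeleton*. This is essentially the dtree representation of (Darwiche 2001). An *edit* inserts or deletes one isolated node, one edge, or one assignment.

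**Example 1 [Closing a path]**
A path has a 2-skeleton with one node per edge, in the natural order. Closing the path into a cycle changes every maximal clique of an optimal triangulation. An optimal skeleton is nevertheless obtained by appending one node for the new edge. □

### Tubes and Layouts

From now on $k$ is fixed. A *tube* is a triple $e=(L,R,c)$, where $L$ and $R$ are sets of at most $k$ variables and the *capacity* $c$ is an integer with $|L\cap R|\le c\le k$. It stands for a finished part of a skeleton that has two ends and can carry $c$ variables from one end to the other. Put $V(e)=L\cup R$.

A *system* $\mathcal S$ is a finite family of tubes, and $V(\mathcal S)$ is the set of their variables. We write $+$ and $-$ for union and difference of systems.

A *layout* of $\mathcal S$ is a tree with bags $B(t)\subseteq V(\mathcal S)$ of size at most $k$, in which the nodes containing any one variable form a subtree. In addition, each tube $(L,R,c)$ is *carried* by its own edge $st$, with
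$$L\subseteq B(s),\qquad R\subseteq B(t),\qquad |B(s)\cap B(t)|\le c .$$
If a system has a layout, so does each subsystem. Subdividing every carrying edge $st$ by a node with bag $B(s)\cup B(t)$ gives a junction tree for the scopes $V(e)$ with bags of size at most $2k$.

A factor with scope $F$ is treated as the tube $(F,F,k)$. Scopes larger than $k$ are rejected at once. A set $\mathcal F$ of factors has a layout exactly when $\kappa(\mathcal F)\le k$, since each factor can be carried by a pendant edge of a junction tree.

A system $\mathcal N$ *realizes* $(L,R,c)$ if it has a layout with nodes $\ell$ and $r$ satisfying the following conditions. Here $z=c-|L\cap R|$, and the *spine* is the path from $\ell$ to $r$.

1. $L\subseteq B(\ell)$ and $R\subseteq B(r)$.
2. Every bag on the spine has size at most $k-z$.
3. If a spine edge carries a tube of capacity $c'$, its separator has size at most $c'-z$.

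**Example 2 [Ladder]**
Let $k=4$ and take a ladder with rungs $a_0b_0,\dots,a_mb_m$. Sweeping it with bags of size three realizes $(\{a_0,b_0\},\{a_m,b_m\},1)$. If the surrounding network consists of the edge $a_0a_m$, the free place on the spine is taken by $a_0$. If it consists of $b_0b_m$, the place is taken by $b_0$. The skeleton of the ladder is the same in both cases. □

## Identifying Safe Replacements

We first give two operations on layouts.

**Lemma 1.** *Let $\mathcal N$ realize $e=(L,R,c)$, and let $V(\mathcal O)\cap V(\mathcal N)\subseteq L\cup R$. In a layout of $\mathcal O+e$, replace the edge $st$ carrying $e$ by the realizing layout and the edges $s\ell$ and $rt$. Add $B(s)\cap B(t)$ to every bag on the spine. The result is a layout of $\mathcal O+\mathcal N$.*

*Proof.* A variable common to both layouts lies in $L$ or $R$, so its two subtrees are joined by $s\ell$ or $rt$. A subtree that used $st$ is reconnected along the spine.

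The variables of $L\cap R$ are already on the spine. Hence its bags and separators gain at most $c-|L\cap R|$ variables, for which they have room.

An edge of the realizing layout that leaves the spine keeps its separator. Indeed, an added variable that occurs at its far end belongs to $L\cup R$, and so already occurred at its near end. □

A *path in* a system $\mathcal D$ is a sequence of distinct variables in which consecutive members belong to a common tube of $\mathcal D$. To *contract* the path is to give all its variables the same name in every bag.

**Lemma 2.** *Consider a layout of a system containing $\mathcal D$, and a path $P$ in $\mathcal D$. The nodes whose bags meet $P$ form a subtree. Contracting $P$ enlarges no bag, and it enlarges no separator of an edge that does not carry a tube of $\mathcal D$.*

*Proof.* The subtrees of consecutive variables of $P$ each contain an end of the same carrying edge. Their union is therefore connected. Bags clearly do not grow.

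Let $st$ carry no tube of $\mathcal D$, and suppose that $B(s)$ and $B(t)$ both meet $P$ while their intersection does not. Then each variable of $P$ occurs on only one side of $st$, and both sides are used. So two consecutive variables lie on opposite sides. The edge carrying their common tube must be $st$, a contradiction. □

Put $m=8k+5$. A *neck* $\mathcal N$ is the union of disjoint non-empty systems $\mathcal N_1,\dots,\mathcal N_m$, its *segments*. It comes with pairwise disjoint sets of variables $A,K_0,\dots,K_m$, where all $K_j$ have the same size, possibly zero. With $L_j=A\cup K_j$, we require:

- **(N1)** $L_{j-1}\cup L_j\subseteq V(\mathcal N_j)$. For $i<j$, the set $V(\mathcal N_i)\cap V(\mathcal N_j)$ is $L_i$ if $j=i+1$, and $A$ otherwise.
- **(N2)** Any two tubes of $\mathcal N_j$ are joined by a sequence of tubes of $\mathcal N_j$ in which consecutive tubes share a variable outside $A$.
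- **(N3)** $\mathcal N_j$ contains $|K_j|$ disjoint paths from $K_{j-1}$ to $K_j$ that avoid $A$.
- **(N4)** The set of integers $c$ for which $\mathcal N_j$ realizes $(L_{j-1},L_j,c)$ is the same for all $j$.

The paths in (N3) concatenate to disjoint paths from $K_0$ to $K_m$, called *strands*. If the set in (N4) is non-empty and $c$ is its maximum, the *tube of the neck* is $e=(L_0,L_m,c)$. It depends on the neck alone.

The next theorem is the main step of the paper.

**Theorem 3.** *Let $\mathcal N$ be a neck, let $V(\mathcal O)\cap V(\mathcal N)\subseteq L_0\cup L_m$, and suppose that $\mathcal O+\mathcal N$ has a layout. Then the tube $e$ of the neck exists, $\mathcal N$ realizes $e$, and $\mathcal O+e$ has a layout.*

*Proof.* Let $T$ be a layout of $\mathcal O+\mathcal N$. By subdividing carrying edges with copies of their ends, we may assume that no two of them share a node.

*Step 1: three segments in good position.* Let $U_j$ consist of the ends of the edges carrying $\mathcal N_j$ and of all nodes whose bags meet $V(\mathcal N_j)\setminus A$. By (N2), $U_j$ is a subtree. A variable outside $A$ belongs to at most two segments, so a node lies in at most $2k+1$ of these subtrees. Their intersection graph is chordal, and by the Helly property its cliques have at most $2k+1$ members. It is therefore $(2k+1)$-colourable. As $m>4(2k+1)$, five of the subtrees are pairwise disjoint.

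Shrink each of the five to a node and consider the smallest subtree containing these nodes. If it has at least three leaves, choose three of them. Otherwise it is a path, and by the Erdős–Szekeres theorem three of the five appear on it in monotone order of index. In both cases we obtain $p<j<q$ such that $U_j$ and $U_q$ lie in one component of $T-U_p$, and $U_p$ and $U_j$ lie in one component of $T-U_q$.

Let $\Pi$ be the shortest path from $U_p$ to $U_q$, with ends $x\in U_p$ and $y\in U_q$. Then:

$(*)$ A subtree meeting $U_p$ and $U_j$ contains $x$. A subtree meeting $U_j$ and $U_q$ contains $y$. A subtree meeting $U_p$ and $U_q$ contains $\Pi$.

In particular, every bag of $\Pi$ contains $A$.

Put $\mathcal M=\mathcal N_{p+1}+\dots+\mathcal N_{q-1}$, and call a variable *foreign* if it is not in $V(\mathcal M)$. Consider the bags of $\Pi$, together with the separators of those edges of $\Pi$ that carry tubes of $\mathcal M$. Let $z$ be the least number of foreign variables in any of these sets.

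*Step 2: the segments have room for $z$ variables.* On every strand, contract the portion from $K_p$ to $K_{j-1}$ onto its end in $K_{j-1}$. Likewise contract the portion from $K_j$ to $K_{q-1}$ onto its end in $K_j$. Then delete all variables outside $V(\mathcal N_j)$. The contracted paths are disjoint and use only tubes of $\mathcal M-\mathcal N_j$, so Lemma 2 gives a layout of $\mathcal N_j$.

By $(*)$, the bag of $x$ now contains $L_{j-1}$ and the bag of $y$ contains $L_j$. No foreign variable was contracted, and all of them were deleted. Thus every bag of $\Pi$ has lost at least $z$ variables, and so has the separator of every edge of $\Pi$ carrying a tube of $\mathcal N_j$. Hence $\mathcal N_j$ realizes $(L_{j-1},L_j,|A|+z)$.

By (N4), $e=(L_0,L_m,c)$ exists and
$$c\ge |A|+z .$$
Take realizing layouts of capacity $c$ for all segments, and join the end of each spine to the start of the next. By (N1) the result is a layout of $\mathcal N$, and it realizes $e$.

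*Step 3: an edge for the new tube.* Return to the layout $T$. We choose an edge $f$ with three properties:

- its separator has exactly $z$ foreign variables;
- it carries no tube outside $\mathcal M$;
- the edges carrying $\mathcal N_p$ are on one side of it, the *left*, and those carrying $\mathcal N_q$ are on the other.

If the minimum $z$ is attained by an edge, take that edge. If it is attained by a node of $\Pi$, split the node into two copies joined by $f$. Distribute the incident edges so that those in or towards $U_p$ go to one copy, and those in or towards $U_q$ go to the other.

On every strand, contract the portion from $K_p$ to $K_{q-1}$. Delete the other variables of $V(\mathcal M)\setminus A$, which occur in no tube outside $\mathcal M$. By $(*)$, each contracted variable lies at both ends of $f$. Give it the name of its end in $K_p$ on the left of $f$, and the name of its end in $K_{q-1}$ on the right.

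Outside $\mathcal M$, the variables of $K_p$ occur only in $\mathcal N_p$, and those of $K_{q-1}$ only in $\mathcal N_q$. Together with Lemma 2, this shows that all tubes outside $\mathcal M$ are still correctly carried. The separator of $f$ now consists of $A$ and $z$ foreign variables. So $f$ can carry $(L_p,L_{q-1},c)$ in place of $\mathcal M$.

Finally, contract the strand portions from $K_0$ to $K_p$ onto $K_0$, and those from $K_{q-1}$ to $K_m$ onto $K_m$. Delete the remaining variables of $V(\mathcal N)\setminus(L_0\cup L_m)$. These paths use neither the new tube nor a tube of $\mathcal O$. By Lemma 2 we have a layout of $\mathcal O+e$, in which $f$ carries $e$. □

It remains to show that necks are always available. The argument adapts a familiar way of extracting long linked chains from graphs of bounded treewidth (Thomas 1990; Lagergren 1998; Kawarabayashi et al. 2019).

**Lemma 4.** *There is a computable function $g$ with the following property. If $\mathcal S$ has a layout and more than $g(k,b)$ tubes, and $W$ is a set of at most $b$ variables, then $\mathcal S$ contains a neck $\mathcal N$ with*
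$$V(\mathcal N)\cap\bigl(W\cup V(\mathcal S-\mathcal N)\bigr)\subseteq L_0\cup L_m .$$

*Proof.* For $X\subseteq\mathcal S$ put $C(X)=W\cup(V(X)\cap V(\mathcal S-X))$. We construct several strictly increasing chains of subsystems. Each can be made as long as required by taking $|\mathcal S|$ larger than a computable bound.

The scopes $V(e)$ have a junction tree with bags of size at most $2k$. By copying and pruning nodes, make it a rooted binary tree whose leaves are the tubes. Some path from a leaf to the root passes at least $\log_2|\mathcal S|$ branchings. The sets of tubes below these form a chain with $|C(X)|\le 2k+b$.

*Excluding smaller cuts.* Suppose that a chain has $h^{d+1}$ members, all with $|C(X)|\le d$. Divide it into $h^d$ consecutive blocks of $h$ members. If every block has a subsystem $Y$ between its first and last member with $|C(Y)|<d$, these $Y$ form a chain of $h^d$ members, and we repeat with $d-1$. This cannot happen for $d=0$. We end with a chain of $h$ members and a number $w$ such that $|C(X)|=w$ for its members, and $|C(Y)|\ge w$ for every $Y$ between its extremes.

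For members $X\subset X'$, there are $w$ disjoint paths in $X'-X$ from $C(X)$ to $C(X')$, where a common variable counts as a path. Otherwise, by Menger's theorem, a set $S$ with $|S|<w$ meets all such paths. Note that $W\subseteq S$. Let $P$ be the set of variables reachable from $C(X)\setminus S$ by paths in $X'-X$ avoiding $S$. Let $Y$ consist of $X$ and the tubes of $X'-X$ that meet $P$. A variable of $C(Y)\setminus S$ would lie in $P$ and occur in a tube outside $X'$, so it would lie in $P\cap C(X')=\emptyset$. Thus $C(Y)\subseteq S$, a contradiction.

*Making the cuts disjoint.* By the sunflower lemma, pass to a subchain $X_0\subset X_1\subset\cdots$ in which any two of the sets $C_i=C(X_i)$ have the same intersection $A^*$. Then $W\subseteq A^*$. Put $D_i=X_i-X_{i-1}$. The definition of $C$ gives the following facts, for this chain and for each of its subchains.

1. For $i<j$, we have $V(D_i)\cap V(D_j)\subseteq C_i\cap C_{j-1}$.
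2. A variable of $D_i$ outside $C_{i-1}\cup C_i$ occurs only in $D_i$.
3. If $X_i$ is not an end of the chain, a variable of $C_i\setminus A^*$ occurs only in $D_i$ and $D_{i+1}$.

The paths found above concatenate to $w-|A^*|$ disjoint strands that avoid $A^*$ and meet each $C_i$ once. By a *component* of a system we mean a maximal set of its tubes connected through variables outside $A^*$.

*Making the segments alike.* Suppose first that there are no strands, so that $C_i=A^*$ for all $i$. Choose one component of each $D_i$. Colour it by the set $A$ of its variables in $A^*$ and by the set of $c$ for which it realizes $(A,A,c)$. Any $m$ components of one colour form the required neck, with all $K_j$ empty.

Otherwise, for $i<i'$, the portion of each strand between $C_i$ and $C_{i'}$ lies in a single component of $X_{i'}-X_i$. Let $\mathcal N(i,i')$ be the component containing the first strand. Colour the pair $(i,i')$ by:

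- the set $I$ of strands in this component;
- the set $A$ of its variables in $A^*$;
- the set of $c$ for which it realizes $(A\cup K_i,A\cup K_{i'},c)$, where $K_i$ consists of the variables of $C_i$ on the strands of $I$.

The number of colours is bounded in terms of $k$ and $b$. By Ramsey's theorem there are $m+1$ indices whose pairs all have the same colour. Renumber them $0,\dots,m$ and put $\mathcal N_j=\mathcal N(j-1,j)$.

Conditions (N2)–(N4) hold by construction. The set $V(\mathcal N_j)$ meets $C_{j-1}$ in $L_{j-1}$ and $C_j$ in $L_j$, so fact 1 gives (N1). By facts 2 and 3 and the maximality of components, a variable of $\mathcal N$ outside $L_0\cup L_m$ occurs in no tube outside $\mathcal N$. It is not in $A^*$, and hence not in $W$. □

## The Compilation Algorithm

With each tube we keep a *piece*: a tree with assigned factors, a left terminal and a right terminal. The piece of a factor is a single node, which holds the factor and serves as both terminals. To *expand* a layout, replace each carrying edge $st$ by the piece of its tube, joining $s$ to the left terminal and $t$ to the right one. Pieces are linked by pointers and are never altered internally.

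A *scaffold* for a system is a rooted binary junction tree for the scopes $V(e)$, with bags of size at most $b$ and at most $b^2$ tubes assigned to each node. It only determines the order of the work, so $b$ may be much larger than $k$.

**Algorithm 1 [Compile]**
Process the nodes $x$ of the scaffold from the leaves upwards.

1. Let $\mathcal S_x$ be the union of the systems returned by the children of $x$ and the tubes assigned to $x$.
2. **If** a child has failed or $\mathcal S_x$ has no layout, **then** $x$ fails.
3. **While** $|\mathcal S_x|>g(k,b)$:
   (a) Find a neck as in Lemma 4, with $W$ the bag of $x$.
   (b) Replace the neck by its tube. The piece of this tube is the expansion of a realizing layout, with terminals $\ell$ and $r$.
4. Return $\mathcal S_x$.

To *finish*, find a layout of the system returned by the root and expand it. □

**Lemma 5.** *Fix $k$ and $b$.*

1. *The work at a scaffold node takes constant time, and depends only on the subtree of that node.*
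2. *Let $\mathcal O$ share with the input only variables of the root bag. Then $\mathcal O$ together with the input has a layout if and only if the root does not fail and $\mathcal O$ together with the output has a layout.*
3. *If a system arises from a set $\mathcal F$ of factors by a sequence of replacements as in Theorem 3, the expansion of any of its layouts is a $k$-skeleton of $\mathcal F$.*

*Proof.* (1) We have $|\mathcal S_x|\le2g(k,b)+b^2$. In a layout, mark $\ell$, $r$ and the ends of the carrying edges. Unmarked leaves can be deleted and unmarked nodes of degree two suppressed. Thus only layouts of bounded size need be considered, and all searches can be exhaustive.

(2) Replacements introduce no new variables. So when $x$ is processed, $\mathcal S_x$ shares only variables of the bag of $x$ with $\mathcal O$ and with the other current tubes. Each replacement preserves the existence of a layout, in one direction by Theorem 3 and in the other by Lemma 1. This applies both to $\mathcal S_x$ and to the whole system. A failure exhibits a subsystem with no layout.

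(3) Undo the replacements in reverse order, using Lemma 1. This gives a layout of $\mathcal F$. Subdivide each edge carrying a factor by a node that holds the factor and has the separator as its bag. The result is a junction tree with bags of size at most $k$, and its skeleton is the expansion. □

## Applications

### Separate Compilation

A *fragment* is a set of factors with a designated set of variables, its *interface*. Fragments are *compatible* if every variable occurring in two of them lies in the interfaces of both. Interfaces need not be complete.

**Theorem 6.** *Fix $k$ and $b$. There is a linear-time algorithm that takes one fragment $\mathcal F$ with an interface of size at most $b$. It either reports correctly that $\kappa(\mathcal F)>k$, or assigns the factors to the nodes of a forest with at most $g(k,k+b)$ trees.*

*Let $\mathcal F_1,\dots,\mathcal F_N$ be compatible fragments compiled in this way, and let $\mathcal F^*$ be their union. In time $O(N)$ one can decide whether $\kappa(\mathcal F^*)\le k$. If so, within the same time one can join the unchanged forests into a $k$-skeleton of $\mathcal F^*$ by adding $O(N)$ nodes and edges.*

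*Proof.* We use the theorem of (Bodlaender 1996): for fixed $d$, a junction tree with bags of size at most $d$ can be found, or shown not to exist, in linear time. Apply it to the fragment with $d=k$ and add the interface to all bags. Copy nodes to make the tree binary, with at most one factor per node. Run Algorithm 1 on this scaffold without finishing. The pieces of the returned tubes form the forest, and we keep the tubes with it.

The $N$ returned systems together have $O(N)$ tubes. By Lemma 5(2), applied to one fragment at a time, their union has a layout exactly when $\kappa(\mathcal F^*)\le k$. In that case it has a scaffold with bags of size at most $2k$. Find one by Bodlaender's algorithm, run Algorithm 1, and finish. If either algorithm fails, then $\kappa(\mathcal F^*)>k$. Parts (1) and (3) of Lemma 5 give the remaining claims. □

Thus a library fragment needs to be compiled only once for a given $k$, whatever networks it is later used in. The method can also be expressed as a set of preprocessing rules.

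**Corollary 7.** *For each $k$ there is a finite set of rules, each replacing a neck by one tube with a fixed realizing layout, with the following property. If $\kappa(\mathcal F)\le k$, applying the rules in any order until none applies leaves at most $g(k,2k)$ tubes. Their pieces can be joined into a $k$-skeleton of $\mathcal F$.*

*Proof.* Take all necks with at most $2g(k,2k)+1$ tubes whose tube exists, up to renaming of variables. A rule applies when the neck meets the rest of the system only in $L_0\cup L_m$. By Theorem 3, the current system always has a layout. If it has more than $g(k,2k)$ tubes, run Algorithm 1 on it with $b=2k$ and at most one tube per scaffold node. The first replacement made is an application of a rule. The last claim is Lemma 5(3). □

### Incremental Compilation

Adding or removing an arc changes fewer than $k$ edges of the moral graph when $\kappa\le k$. We therefore consider edge updates of an undirected graph $G$ on $n$ vertices.

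We use the following result of (Korhonen 2025, Theorem 1.1 and Section 10). Let $G$ be initially edgeless, with treewidth below $k$ at all times. One can maintain a rooted binary tree decomposition with bags of size at most $9k$ and depth $2^{O(k)}\log n$. The amortized time is $2^{O(k)}n$ for initialization and $2^{O(k)}\log n$ per update. Each edge of $G$ is stored at one node containing its ends.

The changes to this decomposition are *prefix-rebuilding* (Korhonen et al. 2023). A set of nodes closed under taking ancestors is replaced, and the subtrees below it are reattached with their bags and stored edges unchanged. A bottom-up computation taking constant time per node is thereby maintained within the same bounds.

**Theorem 8.** *Fix $k$. Let $G$ be initially edgeless and undergo edge insertions and deletions with $\kappa(G)\le k$ throughout. One can maintain forests $F_2,\dots,F_k$, and the set of $j$ with $\kappa(G)\le j$, so that $F_j$ is a $j$-skeleton of $G$ whenever $\kappa(G)\le j$.*

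*A sequence of $u$ updates takes $O(n+u\log n)$ time and edits in total. For each such $j$ there is a junction tree with skeleton $F_j$ and bags of size at most $j$, any bag of which can be listed in $O(\log n)$ time.*

*Proof.* For each $j$, run Algorithm 1 with bound $j$, using Korhonen's decomposition as the scaffold, and finish if the root does not fail. Let $F_j$ consist of all nodes and edges created. By Lemma 5, the root fails exactly when $\kappa(G)>j$, and otherwise $F_j$ is a $j$-skeleton.

Each scaffold node records the constantly many nodes, edges and assignments that it created. When a prefix is replaced, delete those recorded in the old prefix and in the finishing step. Then process the new prefix and finish again. By Lemma 5(1), the systems and pieces of the surviving subtrees remain valid. The cost is constant per removed or added scaffold node.

For the last claim, use the junction tree from the proof of Lemma 5(3). Let each tube record the edge that carries it in the layout where it was consumed. Consider a node created in the realizing layout of a tube $e$. By Lemma 1, its bag is its recorded bag, enlarged by the separator of the edge carrying $e$ if the node is on the spine. That separator is in turn its recorded value, enlarged in the same way if its edge lies on the spine of the enclosing tube. The bag of a factor node is the separator of its carrying edge.

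Each scaffold node makes a bounded number of replacements, so tubes are nested to depth $O(\log n)$. Following them outwards yields the bag. □

### Unequal State Spaces

The bound on the number of variables can be replaced by a fixed bound $S$ on the table size of a bag. Replace each variable with $q\ge2$ states by $\lceil M\log_2q\rceil$ copies in every scope. Put $k=\lfloor M\log_2(S+\frac12)\rfloor$, where $M$ satisfies
$$M\log_2S+\log_2S\le M\log_2(S+\tfrac12).$$
A set with table size at most $S$ has at most $\log_2S$ variables, and hence at most $k$ copies. A set with table size at least $S+1$ has more than $k$ copies. All copies of a variable have the same subtree $T_v$ in any skeleton. Therefore separate compilation, and maintenance of a skeleton within a fixed bound, hold for the bound $S$ with constants depending on $S$.

## Lower Bounds

The number of edits in Theorem 8 is optimal, and the several forests cannot be replaced by a single optimal skeleton.

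**Theorem 9.**

1. *Fix $k\ge3$. There are arbitrarily large $n$-vertex graphs $G$ with $\kappa(G)=k$ and the following property. For every $k$-skeleton of $G$, some edge insertion keeps $\kappa=k$ and forces $\Omega(\log n)$ edits to reach a $k$-skeleton.*
2. *There are arbitrarily large $n$-vertex graphs with $\kappa=5$ for which two edge insertions give $\kappa=6$, and any optimal skeletons before and after are $\Omega(n)$ edits apart.*

*Proof.* Compare a skeleton before the insertions with a $k$-skeleton after them. Call a vertex $v$ *disturbed* if one of its factors has a new assignment or its new subtree $T_v$ contains a new edge. An undisturbed vertex has the same subtree in both skeletons. Each edit disturbs at most $k$ vertices, so it suffices to count disturbed vertices.

(1) Arrange cliques of size $k$ in a complete $(k-1)$-ary tree with $h=\Theta(\log n)$ levels. Each clique has one *entry* vertex and $k-1$ *exits*. Each exit of a non-leaf clique is the entry of one child.

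Consider a $k$-skeleton $T$ and a clique $Q$ that is neither the root nor a leaf. The nodes with bag $Q$ form a non-empty subtree $\tau$. For each $v\in Q$, fix an edge $f_v$ at $v$ in the other clique containing $v$. These edges are assigned outside $\tau$. They cannot all lie in one component of $T-\tau$, for then the node of that component next to $\tau$ would also contain $Q$. So, with $u$ the entry of $Q$, there is an exit $v$ such that the tree path from $f_u$ to $f_v$ meets $\tau$.

Start at the root, move to any child, and then always follow such an exit. This gives cliques $Q_1,\dots,Q_h$. Insert an edge from the entry of $Q_1$ to an exit of $Q_h$. The new graph is a cycle with cliques glued along edges and vertices, so it still has $\kappa=k$.

Let $Q=Q_i$ with $1<i<h$. In the new graph, the ends of $f_u$ and $f_v$ outside $Q$ are connected by a path avoiding $Q$. In any $k$-skeleton of that graph, the tree path from $f_u$ to $f_v$ therefore avoids all nodes with bag $Q$. This path lies in $T_u\cup T_v$, and $\tau$ is the intersection of the subtrees of the vertices of $Q$. Hence some vertex of $Q$ is disturbed. At least $(h-2)/2$ vertices are disturbed in all.

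(2) For $1\le i\le h$, make $Q_i=\{a_i,b_i,a_{i+1},b_{i+1},c_i,d_i\}$ complete except for the edge $a_ia_{i+1}$. The graph is chordal with $\kappa=5$. In a 5-skeleton, $a_i$ and $a_{i+1}$ share no bag, since the Helly property would otherwise put all of $Q_i$ in one bag.

Insert $a_1a_{h+1}$ and $b_1b_{h+1}$. The path of bags $\{a_1,b_1,a_i,b_i,a_{i+1},b_{i+1}\}$, with $Q_i$ attached to the $i$th bag, shows that $\kappa\le6$.

For $1<i<h$, the vertices $a_i$ and $a_{i+1}$ are now joined by six internally disjoint paths. Four go through the other vertices of $Q_i$. One goes round the ring through vertices $a$ and $c$, and one through vertices $b$ and $d$. If the two vertices shared no bag, the last bag containing $a_i$ on the way to $a_{i+1}$ would also contain six further vertices.

So they share a bag in every 6-skeleton. It follows that $\kappa=6$ and that one of them is disturbed. At least $(h-2)/2$ vertices are disturbed in all. □

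In both constructions the inserted edges can be deleted and the step repeated. The bounds therefore also hold in the amortized sense for deterministic algorithms.

## Comparison with Existing Methods

Maximal prime subgraph decomposition, and more generally the safe separators of (Bodlaender & Koster 2006), apply where a separator can be completed at no cost. Theorem 6 applies to every separator of bounded size. In exchange, it fixes the bound $k$ and determines the bags only after linking.

The dynamic programming algorithm of (Bodlaender & Kloks 1996) keeps many alternative partial solutions for a fragment and selects one when the context is known. The same is true of reduction algorithms when they reconstruct a solution (Arnborg et al. 1993; Bodlaender & van Antwerpen-de Fluiter 2001). These methods give no bound on how far a change of selection spreads.

The closest structural result is the Dealternation Lemma of (Bojańczyk & Pilipczuk 2022). It gives an optimal decomposition in which each fragment occupies a bounded number of contiguous parts, but those parts may depend on the whole graph. Theorem 6 reverses the quantifiers: one choice of parts serves every context. The idea of inserting work where the other load is least, used in Step 3 of Theorem 3, also underlies that lemma and the typical sequences of Bodlaender and Kloks.

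Rules that irrevocably eliminate vertices are complete for treewidth three (Arnborg & Proskurowski 1986) and are used to preprocess Bayesian networks (Bodlaender, Koster, & van den Eijkhof 2005). (Lagergren 1994) showed that finitely many rules of that kind do not suffice for treewidth four. Corollary 7 avoids this obstacle because its rules fix part of the skeleton while leaving room in the bags.

The structures of (Korhonen et al. 2023) and (Korhonen 2025) can maintain the exact value of the treewidth, but the decompositions they maintain are approximate. To our knowledge, Theorem 8 is the first result for general $k$ that maintains a decomposition with no loss of width and a sublinear number of edits. Its balancing is entirely Korhonen's, and its bags are obtained by queries, whereas his are stored.

## Conclusion

For a fixed clique bound, independent triangulation does not require complete separators. All but a bounded number of the links in the skeleton of a fragment with a bounded interface can be chosen before the rest of the network is known. For every $k\ge3$, this makes the amortized number of edits needed for incremental compilation within the bound $\Theta(\log n)$.

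The results concern the largest clique or table. They do not address the total state space or the time for propagation after an update. The constants come from Ramsey's theorem and exhaustive search, so the algorithm is not practical as it stands. Theorem 3, however, needs only $8k+5$ segments. It remains open whether a number of pieces polynomial in $k$ and the interface size always suffices.
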